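# Posterior Contraction Faster than the Minimax Rate at Every Distribution on $[0,1]^d$ under Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

For $d>2p$, the minimax rate for estimating an unconstrained distribution on $[0,1]^d$ under the Wasserstein-$p$ metric is $n^{-1/d}$. We construct one prior on histograms, depending on neither $n$ nor $p$, whose posterior attains this rate uniformly and contracts at a rate $o(n^{-1/d})$ at every distribution. For $p\ne 2d/(d-2)$, we determine the possible gain through matching upper and lower bounds. For example, when $p\le 2$, every distribution is learned at the rate $n^{-1/d}(\log n)^{-(d-2)/(2d)}$ at most sample sizes, and no procedure improves the exponent of the logarithm.

## 1 Introduction

Let $\mathcal P_d$ be the set of Borel probability measures on $[0,1]^d$. For $1\le p<\infty$, the Wasserstein distance on $\mathcal P_d$ is

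$$W_p(P,P')=\Big(\inf_\pi\int\|x-y\|_2^p\,d\pi(x,y)\Big)^{1/p},\tag{1}$$

where $\pi$ ranges over the couplings of $P$ and $P'$. We observe $Y_1,\dots,Y_n\overset{iid}{\sim}P_0$ and assume nothing about $P_0\in\mathcal P_d$. When $d>2p$, the minimax rate is $n^{-1/d}$ and the empirical measure attains it (Dereich et al., 2013; Fournier & Guillin, 2015; Singh & Póczos, 2018).

Posterior contraction rates (PCRs) for this problem were studied by Chae et al. (2021) and Camerlenghi et al. (2022). Jacobs et al. (2025) show that a Dirichlet histogram attains the minimax rate up to logarithms, and Passeggeri et al. (2026) obtain the Fournier–Guillin rates for the Dirichlet process.

Jacobs et al. distinguish almost sure contraction at each $P_0$ from a stronger, uniform property, which they call *minimax-conscious* contraction. They introduce the latter because their comparison of almost sure rates with minimax rates is confined to finite classes. This prompts the question of the present paper: **can a posterior contract faster than the minimax rate at every $P_0\in\mathcal P_d$, and if so, by how much?**

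Faster rates are known on subclasses, such as smooth densities (Niles-Weed & Berthet, 2022) and measures of low dimension (Weed & Bach, 2019). The empirical measure has error $o(n^{-1/d})$ at singular measures (Barthe & Bordenave, 2013; Dereich et al., 2013). Having at most $n$ atoms, it has this property at no other measure (Graf & Luschgy, 2000). Feldman et al. (2024) give instance-optimal estimators, but their guarantees lose polylogarithmic factors and so cannot detect the effect studied here.

The closest precedent is Brown et al. (1997), who show that every point of certain smoothness classes can be a point of superefficiency. Our class has no smoothness constraint and no dominating measure. Lower bounds at a fixed distribution go back to Devroye (1983), Birgé (1986) and Antos & Lugosi (1998).

### 1.1 Contributions

Let $d>2p$ and $q=2d/(d-2)$. For $0<x\le1$, define

$$\psi(x)=\begin{cases}x^{1/q}&p<q,\\ x^{1/p}\log^{1/d}(e/x)&p>q.\end{cases}\tag{2}$$

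Call a summable sequence $b=(b_i)_{i\ge0}$ in $(0,1]$ a *profile*, and put

$$\epsilon_n(b)=n^{-1/d}\,\psi\big(b_{\lfloor\log_2n\rfloor}\big).$$

We show that these sequences are exactly the pointwise rates of the problem, in the following sense.

1. At every $P_0$, our posterior contracts at the rate $\epsilon_n(b)$ for some profile with $\sum_i b_i\le C(d,p)$ (Theorem 1).
2. For every profile and every procedure, there is a $P_0$ at which the error exceeds every multiple of $\epsilon_n(b)$ for all large $n$ (Theorem 2).

Thus a distribution can be as hard as the worst case for only a bounded number of doublings of the sample size. We know of no earlier result of this kind for Wasserstein estimation, Bayesian or frequentist.

Section 2 defines the prior and Section 3 recalls the notions of contraction. Section 4 derives the theorems from three lemmas. Section 5 gives the rate at typical sample sizes, Section 6 proves the lemmas, and Section 7 concludes.

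## 2 Bayesian Histogram

### 2.1 General Notations

Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $p$ unless stated otherwise. Let $\mathcal D_0=\{[0,1]^d\}$. The partition $\mathcal D_{k+1}$ is obtained by bisecting each box $Q\in\mathcal D_k$ along coordinate $1+(k\bmod d)$ into disjoint children $Q_+$ and $Q_-$. Boxes of $\mathcal D_k$ have volume $|Q|=2^{-k}$ and side lengths within a factor $2$ of $\ell_k=2^{-k/d}$. We write $\langle f\rangle_k=2^{-k}\sum_{Q\in\mathcal D_k}f_Q$, and drop subscripts when they are clear.

The *split* of $P$ at $Q$ is the number $t_Q\in[-1,1]$ with $P(Q_\pm)=P(Q)(1\pm t_Q)/2$. The conditional law of $P$ on $Q$ is $P^Q$. If $P(Q)=0$, we take $t_Q=0$ and $P^Q$ uniform. The splits of $P_0$ are denoted $s_Q$. At level $k$ we use

$$M=2^k,\quad m=n/M,\quad \rho_Q=P_0(Q)/|Q|,\quad u_Q=m\rho_Q,\quad \Delta_Q=|t_Q-s_Q|.$$

Note that $\langle\rho\rangle=1$. Finally, let

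$$\omega(x)=\min(x,1/x),\qquad \kappa_0=\frac1{2d},\qquad w(x)=\tfrac12\big(x^{\kappa_0}+x^{1-\kappa_0}\big).$$

Then $\sqrt x\le w(x)$, and $x^{1-\kappa}\le2w(x)$ for $\kappa\in[\kappa_0,1-\kappa_0]$.

### 2.2 Bayesian Histogram Model Definition

Under the prior, the levels are independent. At level $k$, each box receives a label $J_Q\in\{0,1,2,\dots\}$. Let $M_j$ be the number of boxes with label $j$, and let $H(x)=x\log(e^2M/x)$. This function is increasing and concave on $[0,M]$, with $H(0)=0$. The label vector has probability proportional to $e^{-K\operatorname{pen}(J)}$, where

$$\operatorname{pen}(J)=\sum_{j\ge1:\,M_j>0}\big(H(M_j)+j\big),\qquad K=600.\tag{3}$$

Given the labels, the splits are independent with $t_Q\sim g_{J_Q}$. Here $g_0=\delta_0$, and $g_j$ is uniform on $\{2^{-j}\le|t|<2^{1-j}\}$ for $j\ge1$.

This is a relative of the spike-and-slab Pólya tree of Castillo & Mismer (2021). Penalties of the form $H$ come from sparse sequence estimation (Birgé & Massart, 2001; Castillo & van der Vaart, 2012). Here each dyadic magnitude is penalized separately.

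Since $\binom Mx\le e^{H(x)-x}$ and $H(x)\ge\log M$ for $1\le x\le M$, we have

$$1\le\sum_Je^{-K\operatorname{pen}(J)}\le\prod_{j\ge1}(1+e^{-j}/M)\le e^{1/M}.$$

Level $k$ therefore has a nonzero label with probability at most $2^{-k}$. By Borel–Cantelli, a draw from the prior is almost surely a histogram with finitely many bins.

Let $N(Q)$ count the observations in $Q$. The likelihood is

$$\prod_k\prod_{Q\in\mathcal D_k}(1+t_Q)^{N(Q_+)}(1-t_Q)^{N(Q_-)}.$$

Its prior mean is positive and at most $\prod_k(1+2^{n-k})<\infty$. So Bayes' formula defines the posterior $\Pi_n$ for every sample, and the levels remain independent under $\Pi_n$.

## 3 Notions of Posterior Contraction

A *procedure* is a sequence of Markov kernels $\tilde\Pi_n$ from samples of size $n$ to $\mathcal P_d$. This includes all posteriors and all point estimators. A sequence $\epsilon_n$ is an *almost sure PCR at $P_0$* if $\tilde\Pi_n(P:W_p(P,P_0)\ge\epsilon_n)\to0$ almost surely under $P_0$.

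Following Jacobs et al. (2025), $\epsilon_n$ is a *minimax-conscious PCR* if there are $z_n\to0$ and a summable $\delta_n=O(\epsilon_n)$ such that, for large $n$,

$$\sup_{P_0\in\mathcal P_d}P_0\Big(\tilde\Pi_n\big(W_p(P,P_0)\ge\epsilon_n\big)>z_n\Big)\le\delta_n.$$

A procedure *beats $r_n$ everywhere* if at each $P_0$ it has an almost sure PCR that is $o(r_n)$. For $d\le2p$, the standard minimax lower bound is $n^{-1/(2p)}$. A classical argument in the spirit of Le Cam (1953), given in the Appendix, disposes of this rate.

**Proposition 1.** *No procedure beats $n^{-1/(2p)}$ everywhere.*

## 4 Posterior Contraction Results

**Assumption 1.** $p\ge1$, $d>2p$ and $p\ne q$.

The last condition excludes nothing when $d\le6$. For each $d\ge7$ it excludes one value of $p$, which lies strictly between $2$ and $3$.

**Theorem 1.** *Under Assumption 1, there is $C=C(d,p)$ such that every $P_0\in\mathcal P_d$ has a profile $b$ with $\sum_ib_i\le C$ and*

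$$\mathbb E_{P_0}\Pi_n\big(W_p(P,P_0)\ge C\epsilon_n(b)\big)\le Cn^{-4}\qquad\text{for all }n\ge2.$$

**Theorem 2.** *Under Assumption 1, for every profile $b$ and every procedure $\tilde\Pi_n$ there is $P_0\in\mathcal P_d$ such that*

$$\sum_n\mathbb E_{P_0}\tilde\Pi_n\big(W_p(P,P_0)\le C\epsilon_n(b)\big)<\infty\qquad\text{for every }C>0.$$

If $d>2p$ and $p=q$, monotonicity of $W_p$ in $p$ gives Theorem 2 with $\psi(x)=x^{1/q}$, and Theorem 1 with $\psi(x)=x^{1/q'}$ for any $q'>q$.

**Corollary 1.** *Let $d>2p$.*

*(a) For a suitable $C$, the sequence $Cn^{-1/d}$ is a minimax-conscious PCR for $\Pi_n$.*

*(b) The posterior $\Pi_n$ beats $n^{-1/d}$ everywhere.*

*(c) If one sequence $\epsilon_n$ is an almost sure PCR of some procedure at every $P_0$, then $\liminf_n n^{1/d}\epsilon_n>0$.*

*Proof.* Parts (a) and (b) follow from Theorem 1 by Markov's inequality and Borel–Cantelli, since $\psi\le1$ and $b_i\to0$. If (c) failed, we could choose $n_l$ in distinct dyadic ranges with $n_l^{1/d}\epsilon_{n_l}\le2^{-l/q}$. Take $b_i=2^{-l}$ for $i=\lfloor\log_2n_l\rfloor$, and $b_i=2^{-i}$ otherwise. Theorem 2 for $W_1$ gives a contradiction. $\square$

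The theorems rest on three lemmas, all stated under Assumption 1. Put $\mu(x)=1/x$ if $p<q$, and $\mu(x)=\log(e/x)$ if $p>q$. Logarithmic differentiation gives $c>0$ such that, for $0<x\le y\le1$,

$$(y/x)^c\le\frac{\psi(y)}{\psi(x)}\le\frac yx,\qquad 1\le\frac{\mu(x)}{\mu(y)}\le\frac yx.\tag{4}$$

The first lemma refines the multiresolution bound of Dereich et al. (2013), which is linear in the errors $\Delta_Q$. Here the linear term carries a weight $\gamma_Q$ that measures the roughness of $P_0$ in $Q$. Every measure has bounded total roughness.

**Lemma 1.** *For every $P_0$ there are numbers $\gamma_Q\in[s_Q^2,1]$ such that $B_k:=\langle w(\rho)\gamma\rangle_k$ satisfies $B_k\le1$ and $\sum_kB_k\lesssim1$. Moreover, for all $P\in\mathcal P_d$,*

$$n^{1/d}W_p(P,P_0)\lesssim\sum_{k\ge0}E_k,\qquad E_k:=m^{1/d}\big\langle\rho(\Delta^p+\gamma\Delta)\big\rangle_k^{1/p}.\tag{5}$$

The second lemma shows that the posterior adapts to the roughness of each level.

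**Lemma 2.** *There is $\eta=\eta(d,p)>0$ with the following property. Fix $P_0$, $n\ge2$, $k\ge0$ and a positive $v\in[B_k,1]$. Draw the sample from $P_0$, and then $P$ from $\Pi_n$. Outside an event of probability $\lesssim n^{-5}$,*

$$E_k\lesssim\begin{cases}\psi(v)\,\omega\big(m/\mu(v)\big)^\eta&2^k\ge\sqrt n,\\ n^{-\eta}&2^k<\sqrt n.\end{cases}$$

The third provides one random distribution that is hard at all large sample sizes.

**Lemma 3.** *For every profile $b$ there are a random $P_0\in\mathcal P_d$ and a constant $c>0$ with the following property. Given $P_0$, let $Y_1,\dots,Y_n$ be i.i.d. from $P_0$. For large $n$, there are a $\sigma$-field $\mathcal G_n\supseteq\sigma(Y_1,\dots,Y_n)$ and a random $P_0'$ such that $P_0,P_0'$ are conditionally i.i.d. given $\mathcal G_n$, and*

$$\mathbb P\big(W_p(P_0,P_0')\le c\,\epsilon_n(b)\big)\le\exp(-n^{1/3}).$$

*Proof of Theorem 1.* Let $\beta=\min(\eta/4,\kappa_0)$, and set

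$$v_k=\max\Big(2^{-\beta k},\ \sup_l2^{-\beta|k-l|}B_l\Big),\qquad n_k=2^k\mu(v_k).$$

Then $B_k\le v_k\le1$, $\sum_kv_k\lesssim1$ and $2^{-\beta}\le v_{k+1}/v_k\le2^\beta$. We have $n_0=1$, and (4) gives $\sqrt2\le n_{k+1}/n_k\le2\sqrt2$.

Let $k_i$ be the largest $k$ with $n_k\le2^i$, and put $b_i=v_{k_i}$. Each $k$ equals $k_i$ for at most two values of $i$, so $\sum_ib_i\lesssim1$.

Let $i=\lfloor\log_2n\rfloor$. Then $n\asymp n_{k_i}$. Since $k_i\le i$, we also have $\psi(b_i)\ge b_i\ge n^{-\beta}$. Apply Lemma 2 with $v=v_k$ at all levels with $2^k\le n^2$. The exceptional events have total probability $\lesssim n^{-4}$. Outside them, for $\sqrt n\le2^k\le n^2$,

$$E_k\lesssim\psi(v_k)\,\omega(n/n_k)^\eta\lesssim\psi(b_i)\,2^{(\beta-\eta/2)|k-k_i|}.$$

These terms sum to $\lesssim\psi(b_i)$. The coarser levels contribute $\lesssim n^{-\eta}\log n$. The finer levels contribute $\lesssim n^{-1/d}$, because $E_k\lesssim m^{1/d}$ always. Both quantities are $\lesssim n^{-\beta}$, so (5) completes the proof. $\square$

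*Proof of Theorem 2.* Choose a profile $b'$ with $b_i'/b_i\to\infty$. By (4), $\epsilon_n(b')/\epsilon_n(b)\to\infty$. Apply Lemma 3 to $b'$, and draw $P$ from $\tilde\Pi_n$ using independent randomness. Given $\mathcal G_n$ and $P$, the measures $P_0,P_0'$ are still i.i.d. By Jensen's inequality and the triangle inequality, for large $n$,

$$\mathbb P\big(W_p(P,P_0)\le\tfrac c2\epsilon_n(b')\big)^2\le\mathbb P\big(W_p(P_0,P_0')\le c\,\epsilon_n(b')\big)\le\exp(-n^{1/3}).$$

Hence $\sum_n\mathbb E_{P_0}\tilde\Pi_n\big(W_p(P,P_0)\le\frac c2\epsilon_n(b')\big)$ has finite mean over the random $P_0$. It is therefore finite for some $P_0$. $\square$

## 5 Typical Sample Sizes

For $n\ge3$, define

$$\bar\epsilon_n=n^{-1/d}\psi(1/\log n)\asymp\begin{cases}n^{-1/d}(\log n)^{-\frac{d-2}{2d}}&p<q,\\ n^{-1/d}(\log n)^{-1/p}(\log\log n)^{1/d}&p>q.\end{cases}$$

**Corollary 2.** *Under Assumption 1, at every $P_0$ the posterior $\Pi_n$ has an almost sure PCR that is $o(\bar\epsilon_n)$ along a set of sample sizes of logarithmic density one. For every procedure, there is a $P_0$ at which every almost sure PCR eventually exceeds $\bar\epsilon_n/\log\log n$.*

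*Proof.* For the profile of Theorem 1, Kronecker's lemma gives $I^{-1}\sum_{i\le I}ib_i\to0$. So $ib_i\to0$ along a set of indices of density one, and the first claim follows from (4). For the second, apply Theorem 2 to $b_i=1/((i+3)\log^2(i+3))$ and use $\max(p,q)>2$. $\square$

The two cases have a heuristic explanation. A measure can spend roughness $v$ at one level in two ways. It can put splits of size $\sqrt v$ in half of the boxes, and these remain hidden until there are about $1/v$ observations per box. Alternatively, it can put splits of constant size in a fraction $v$ of the boxes, and these remain hidden until there are about $\log(1/v)$ observations per box. The resulting errors give the two lines of (2), and $p=q$ is where they change order.

## 6 Proofs of Auxiliary Lemmas

### 6.1 Technical Tools

The first tool is a special case of Theorem 1.2 of García Trillos & Slepčev (2015).

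**Lemma 4.** *If $f,f'$ are probability densities on $[0,1]^d$ with values in $[1/3,3]$, they have a coupling $(X,X')$ with $\|X-X'\|_2\lesssim\|f-f'\|_\infty$ almost surely.*

The second consists of two standard martingale estimates, of the kind used for dyadic weights by Fefferman et al. (1991) and Buckley (1993). Let $P_0(Q)>0$. A box $R\subseteq Q$ is *$Q$-regular* if $\rho_{R'}/\rho_Q\in[1/2,3/2]$ for all boxes $R'$ with $R\subseteq R'\subseteq Q$. Let $h(R)$ be its depth below $Q$.

**Lemma 5.** *(a) $\sum_k\langle w(\rho)s^2\rangle_k\lesssim1$.*

*(b) The fraction of the boxes at depth $h+1$ below $Q$ that are not $Q$-regular is at most*

$$9\sum_{R\ Q\text{-regular},\ h(R)\le h}\frac{|R|}{|Q|}s_R^2.$$

*Proof.* We have $\rho_{Q_\pm}=\rho_Q(1\pm s_Q)$. For $0<a<1$, the binomial series gives

$$\tfrac12\big[(1+s)^a+(1-s)^a\big]\le1-\tfrac12a(1-a)s^2.$$

Thus $\langle w(\rho)s^2\rangle_k\lesssim\langle w(\rho)\rangle_k-\langle w(\rho)\rangle_{k+1}$, and (a) follows by telescoping.

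For (b), follow the boxes $R$ containing a uniform point of $Q$. The ratios $\rho_R/\rho_Q$ form a martingale started at $1$. Stop it when it leaves $[1/2,3/2]$. Its squared increment at a regular $R$ is at most $\frac94s_R^2$, and Chebyshev's inequality gives the claim. $\square$

For the third tool, let $D(x,y)=x\log(x/y)-x+y$, with $D(0,y)=y$.

**Lemma 6.** *(a) $D(x,y)\ge(\sqrt x-\sqrt y)^2$.*

*(b) If $X\sim\mathrm{Poisson}(y)$, then $\mathbb Ee^{D(X,y)/2}\le3$.*

*(c) The probability of an event under sample size $n$ is at most $e\sqrt n$ times its probability under an independent $\mathrm{Poisson}(n)$ sample size.*

*Proof.* Part (a) follows from $\log z\le z-1$ at $z=\sqrt{y/x}$. For (b), integrate the Chernoff bound $\mathbb P(D(X,y)\ge z)\le2e^{-z}$. For (c), a $\mathrm{Poisson}(n)$ variable equals $n$ with probability at least $1/(e\sqrt n)$. $\square$

### 6.2 Proof of Lemma 1

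If $p=1$ or $P_0(Q)=0$, put $\gamma_Q=s_Q^2$. Otherwise let $x=2^{-(p-1)/d}<1$ and

$$\gamma_Q=\min\Big(1,\sum_{R\ Q\text{-regular}}\frac{|R|}{|Q|}x^{h(R)}s_R^2\Big).$$

The term $R=Q$ shows that $\gamma_Q\ge s_Q^2$, and Jensen's inequality gives $B_k\le1$. For $Q$-regular $R$ we have $w(\rho_Q)\le2w(\rho_R)$. Summing first over the ancestors $Q$ of $R$, and then using Lemma 5(a), gives

$$\sum_kB_k=\sum_Q|Q|w(\rho_Q)\gamma_Q\lesssim\sum_R|R|w(\rho_R)s_R^2\lesssim1.$$

*Step 1: changing one split.* Fix $Q\in\mathcal D_k$ with $P_0(Q)>0$. Let $\nu=P_0^Q$ and $\nu'=\sum_\pm\frac{1\pm t_Q}2P_0^{Q_\pm}$. We claim that

$$W_p^p(\nu,\nu')\lesssim\ell_k^p(\Delta^p+\gamma\Delta).\tag{6}$$

The total variation distance is $\Delta/2$, so $W_p^p(\nu,\nu')\lesssim\ell_k^p\Delta$. We may therefore assume that $p>1$, $\gamma<1$, $|s|\le1/4$ and $\Delta\le1/4$.

Let $\mathcal S$ consist of the maximal boxes among those that are $Q$-regular and have a non-regular child. These boxes are disjoint, and each lies in $Q_+$ or $Q_-$. The members of depth at most $h$ have total relative volume at most twice the bound in Lemma 5(b). Multiplying by $(1-x)x^h$ and summing over $h$ gives

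$$\sum_{S\in\mathcal S}\frac{|S|}{|Q|}x^{h(S)}\le18\gamma.\tag{7}$$

Form $\tilde\nu,\tilde\nu'$ from $\nu,\nu'$ by spreading the mass of each $S\in\mathcal S$ uniformly over $S$. A box contained in no member of $\mathcal S$ is regular and keeps its mass. Hence $\tilde\nu(R)|Q|/|R|\in[1/2,3/2]$ for every box $R\subseteq Q$. It follows that $\tilde\nu$ has a density in $[1/2,3/2]$ with respect to the uniform law on $Q$.

On $Q_\pm$ we have $\tilde\nu'=\frac{1\pm t}{1\pm s}\tilde\nu$. So the density of $\tilde\nu'$ lies in $[1/3,2]$ and differs from that of $\tilde\nu$ by at most $2\Delta$. After rescaling, Lemma 4 couples $X\sim\tilde\nu$ and $X'\sim\tilde\nu'$ with $\|X-X'\|_2\le\delta$, where $\delta\lesssim\ell_k\Delta$.

Whenever $X$ or $X'$ lies in some $S\in\mathcal S$, replace it by a fresh draw from $P_0^S$. Use the same draw if both lie in the same $S$. The result is a coupling of $\nu$ and $\nu'$.

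A box $S$ can increase the distance, by at most $\operatorname{diam}S$, only if it contains exactly one of $X,X'$. That point is then within $\delta$ of $\partial S$, which has probability $\lesssim(|S|/|Q|)\,\delta/\operatorname{diam}S$. Therefore

$$W_p^p(\nu,\nu')\lesssim\delta^p+\delta\sum_{S\in\mathcal S}\frac{|S|}{|Q|}(\operatorname{diam}S)^{p-1}.$$

Since $(\operatorname{diam}S)^{p-1}\asymp\ell_k^{p-1}x^{h(S)}$, inequality (7) yields (6).

*Step 2: recursion.* Let $U_Q=W_p^p(P^Q,P_0^Q)\lesssim\ell_k^p$. The triangle inequality through $\nu'$ and the joint convexity of $W_p^p$ give

$$U_Q^{1/p}\le\Big(\sum_\pm\tfrac{1\pm t}2U_{Q_\pm}\Big)^{1/p}+W_p(\nu',\nu).$$

For $0<\varepsilon\le1$ we have $(y+z)^p\le(1+\varepsilon)^{p-1}y^p+(1+1/\varepsilon)^{p-1}z^p$. We also have

$$1\pm t\le(1+\varepsilon)(1\pm s)+C\varepsilon^{1-p}(\Delta^p+\gamma\Delta).$$

Indeed, if $|s|>1/2$ then $\Delta\le4\gamma\Delta$. Otherwise, either $\Delta\le\varepsilon/2\le\varepsilon(1\pm s)$ or $\Delta\le(2/\varepsilon)^{p-1}\Delta^p$.

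Put $\bar U_k=\sum_{Q\in\mathcal D_k}P_0(Q)U_Q$ and $a_k=n^{-1/d}E_k$. The preceding inequalities and (6) give

$$\bar U_k\le(1+\varepsilon)^p\,\bar U_{k+1}+C\varepsilon^{1-p}a_k^p.$$

At level $k$ choose $\varepsilon=a_k/\sum_la_l$, or let $\varepsilon\downarrow0$ if $a_k=0$. The product of the factors $(1+\varepsilon)^p$ is at most $e^p$, and $\bar U_k\to0$. Iteration gives $\bar U_0\lesssim(\sum_ka_k)^p$, which is (5). $\square$

### 6.3 Proof of Lemma 2

By Lemma 6(c), it suffices to use a $\mathrm{Poisson}(n)$ sample size and bound the failure probability by $2n^{-6}$. The counts $N(Q_\pm)$, $Q\in\mathcal D_k$, are now independent Poisson variables with means $u_Q(1\pm s_Q)/2$. Define

$$\Lambda_Q(t)=\sum_\pm D\big(N(Q_\pm),u_Q(1\pm t)/2\big),\qquad\xi_Q=\Lambda_Q(s_Q).$$

The likelihood factor at $Q$ is proportional to $e^{-\Lambda_Q(t_Q)}$. Lemma 6(a) and (b) give $u\Delta^2/8\le\Lambda(t)+\xi$ and $\mathbb Ee^{\xi/2}\le9$. The Poisson generating function gives

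$$\mathbb Ee^{\Lambda(t)-\xi}=\exp\Big(\frac{u(s-t)^2}{1-t^2}\Big)\qquad\text{for fixed }|t|<1.\tag{8}$$

For a posterior draw, let $\lambda_Q=\log(eM/M_{J_Q})$ if $J_Q\ge1$, and $\lambda_Q=0$ otherwise. We will control

$$\zeta_Q=u_Q\Delta_Q^2/8+(K-1)\lambda_Q.$$

*Step 1: an inequality for all sets of boxes.* Fix a nonempty $A\subseteq\mathcal D_k$, and condition on the labels and splits outside $A$. Let $\operatorname{inc}(J_A)$ be the amount by which the penalty falls when the labels in $A$ are set to zero. Let $\operatorname{pen}(J_A)$ be the penalty of $J_A$ extended by zeros. Then

$$\sum_A\lambda_Q\le\operatorname{inc}(J_A)\le\operatorname{pen}(J_A),\qquad\sum_{J_A}e^{-\operatorname{inc}(J_A)}\le2^{|A|}.\tag{9}$$

The first two inequalities follow from the concavity of $H$, since $H'(x)=\log(eM/x)$. For the last, assign the labels in $A$ one at a time. If the current counts are $M_j$, the sum over the next label contributes a factor of at most

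$$1+\sum_{j\ge1:\,M_j>0}\frac{M_j+1}{eM}+\sum_{j\ge1}e^{-2-j}\le2.$$

Fix a deterministic label vector $J^*$, and put

$$I_Q=\int e^{\xi_Q-\Lambda_Q(t)}g_{J_Q^*}(dt),\qquad c_Q=\log\mathbb E\,I_Q^{-1}.$$

The conditional posterior on $A$ is proportional to $e^{-K\operatorname{inc}(J_A)}\prod_Ae^{-\Lambda_Q(t_Q)}g_{J_Q}(dt_Q)$. By (9), its normalizing constant is at least $e^{-K\operatorname{pen}(J_A^*)}\prod_Ae^{-\xi_Q}I_Q$. Since $\zeta\le\Lambda(t)+\xi+(K-1)\lambda$, a second use of (9) gives

$$\int e^{\sum_A\zeta_Q}\,d\Pi_n\le2^{|A|}e^{K\operatorname{pen}(J_A^*)}\prod_Ae^{2\xi_Q}I_Q^{-1}.$$

Raise this to the power $1/5$ and take expectations. Jensen's inequality, independence across boxes and Hölder's inequality give

$$5\log\mathbb E\int e^{\frac15\sum_A\zeta_Q}\,d\Pi_n\le|A|\log(2\cdot9^4)+K\operatorname{pen}(J_A^*)+\sum_Ac_Q.$$

Now $|A|\log(2\cdot9^4)\le5H(|A|)$ and $\sum_{A\ne\emptyset}e^{-H(|A|)}\le1$. By Markov's inequality and a union bound, with probability at least $1-n^{-6}$,

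$$\sum_A\zeta_Q\le10H(|A|)+30\log n+K\operatorname{pen}(J_A^*)+\sum_Ac_Q\qquad\text{for all }A\ne\emptyset.\tag{10}$$

We use two choices of $J^*$. The first is $J^*=0$, for which $c_Q=us^2$ by (8).

For the second, take $J_Q^*=0$ if $us^2\le1$, so that $c_Q\le1$. Otherwise take the label $j$ with $2^{-j}<|s|\le2^{1-j}$. In this case, let $G$ be the interval of length $1/(8u|s|)\le|s|/8$ that starts at $s$ and points towards the midpoint of its component of $\operatorname{supp}g_j$. Then $g_j(G)\ge1/(16us^2)$.

On $G$ the exponent in (8) is at most $1$. For $|t|\le7/8$, this follows from $u(s-t)^2\le1/64$. For $|t|>7/8$ we have $|s|>3/4$, so $G$ points towards $0$ and $1-t^2\ge|s-t|$, which bounds the exponent by $1/(8|s|)$. Restricting $I_Q$ to $G$ and applying Jensen's inequality gives $c_Q\le1+\log(16us^2)$. Also $j\lesssim\log n$, since $s^2>1/n$.

From now on, assume (10) for both choices. The rest of the proof is deterministic.

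If $M<\sqrt n$, the second choice with $A=\mathcal D_k$ gives $\langle\zeta\rangle\lesssim\log n$. Hence

$$E_k^p\lesssim m^{p/d}\langle\rho\Delta^2\rangle^{1/2}\lesssim m^{p/d-1/2}\sqrt{\log n}.$$

Since $m>\sqrt n$ and $d>2p$, this case is proved. Assume henceforth that $M\ge\sqrt n$, so that $\log n\le2H(1)$.

*Step 2: exponential tails.* Use the second choice of $J^*$. Let $y=e+\rho+m\sqrt\rho\,s^2$, so that $\langle y\rangle\le4+mv$. If $us^2>1$, then $us^2\le y^2$ and $1/y\le ms^2\le y^2$. Thus $c_Q\lesssim\log y_Q$ for all $Q$, and $|J_Q^*-\frac12\log_2m|\lesssim\log y_Q$ whenever $J_Q^*\ge1$.

Let $a_j$ count the boxes of $A$ with $J_Q^*=j\ge1$, and let $a=\sum_ja_j$. Apply Gibbs' inequality with the sub-probability weights $\frac14\exp(-|j-\frac12\log_2m|)$. This gives

$$\sum_jH(a_j)=H(a)+\sum_ja_j\log(a/a_j)\lesssim H(|A|)+\sum_A\log y_Q.$$

Each label in use satisfies $j\lesssim\log n\lesssim H(a_j)$, so the same bound holds for $\operatorname{pen}(J_A^*)$. By (10) and Jensen's inequality,

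$$\sum_A\zeta_Q\le C_1|A|\log\frac{(4+mv)M}{|A|}.$$

The $l$-th largest value of $\zeta$ is therefore at most $C_1\log((4+mv)M/l)$. Summing over $l$ gives

$$\big\langle e^{\zeta/(2C_1)}\big\rangle\le2\sqrt{4+mv}\le4+mv.\tag{11}$$

*Step 3: spurious splits are paid for by real ones.* Fix $j\ge1$. Divide the boxes with label $j$ into $F_j$, where $\zeta>2us^2$, and the rest, $T_j$. If $F_j$ is nonempty, (10) with $J^*=0$ gives $\sum_{F_j}\zeta\le70H(M_j)+\frac12\sum_{F_j}\zeta$. Since $H(M_j)\le2M_j\log(eM/M_j)$,

$$\sum_{F_j}\zeta\le\frac{280}{K-1}\sum_{F_j\cup T_j}\zeta,\qquad\text{and hence}\qquad\sum_{F_j\cup T_j}\zeta\le2\sum_{T_j}\zeta.\tag{12}$$

Let $r=\max(p,2)$ and $0<\kappa<1$. Put $V_Q=m^{-1}|s|^{r-2}\zeta^\kappa(us^2)^{1-\kappa}$.

If $|t|\le|s|$, then $\Delta\le2|s|$ and $\rho\Delta^r\lesssim V_Q$. Otherwise $Q$ has a label $j\ge1$ and $\Delta\le2^{2-j}$, so $\rho\Delta^r\lesssim m^{-1}2^{-j(r-2)}\zeta$. By (12), the sum of these last bounds over label $j$ is at most twice their sum over $T_j$.

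On $T_j$ we have $0<\zeta\le2us^2$. This forces $\Delta\le4|s|$ and $2^{-j}\le5|s|$, and so $m^{-1}2^{-j(r-2)}\zeta\lesssim V_Q$. We have shown that

$$\langle\rho\Delta^r\rangle\lesssim\langle V\rangle=m^{-\kappa}\big\langle\rho^{1-\kappa}|s|^{r-2\kappa}\zeta^\kappa\big\rangle.\tag{13}$$

*Step 4: conclusion.* Let $L=\log(e/v)$, $L'=L+\log(4+m)$ and $\kappa\in[\kappa_0,1-\kappa_0]$. Separate the boxes with $\zeta\le C_2L'$ from the others. For $C_2$ large, Hölder's inequality and (11) give

$$\langle\rho^{1-\kappa}\gamma\zeta^\kappa\rangle\le2v(C_2L')^\kappa+\big\langle\zeta\,\mathbb I(\zeta>C_2L')\big\rangle^\kappa\lesssim v(L')^\kappa\lesssim vL^\kappa\log(e+m/L).$$

Fix a sufficiently small $\theta=\theta(d,p)>0$. Take $\kappa=p/d+2\theta$ if $m\ge L$, and $\kappa=p/d-2\theta$ otherwise. Then $\kappa\in[\kappa_0,1/2]$, so $\Delta\lesssim\Delta^{2\kappa}$ and

$$m^{p/d}\langle\rho\gamma\Delta\rangle\lesssim m^{p/d-\kappa}\langle\rho^{1-\kappa}\gamma\zeta^\kappa\rangle\lesssim vL^{p/d}\,\omega(m/L)^\theta.\tag{14}$$

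Suppose $p>q$, that is, $p-2p/d>2$. Then $r=p$, and $|s|^{p-2\kappa}\le s^2\le\gamma$ for small $\theta$. By (13), the right side of (14) also bounds $m^{p/d}\langle\rho\Delta^p\rangle$. This proves the lemma for $p>q$.

Suppose $p<q$, and take $\theta<1-p/q$. Since $\omega(m/L)\le\omega(mv)/v$, the right side of (14) is $\lesssim v^{p/q}\omega(mv)^\theta$.

For the remaining term, take $\kappa=r/d+2\theta$ if $mv\ge1$, and $\kappa=r/d-2\theta$ otherwise. Since $r<q$, for small $\theta$ we have $\kappa\in[\kappa_0,1-\kappa_0]$ and $\alpha:=r/2-\kappa\in(0,1)$. Two applications of Hölder's inequality, followed by (11), give

$$\langle\rho^{1-\kappa}|s|^{2\alpha}\zeta^\kappa\rangle\le\langle\rho^{1-\kappa}s^2\rangle^\alpha\,\langle\zeta^{1/(1-\alpha)}\rangle^{\kappa(1-\alpha)}\lesssim v^\alpha\log(4+mv).$$

By (13),

$$m^{r/d}\langle\rho\Delta^r\rangle\lesssim v^{r/q}(mv)^{r/d-\kappa}\log(4+mv)\lesssim v^{r/q}\omega(mv)^\theta.$$

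Finally, $\langle\rho\Delta^p\rangle^{1/p}\le\langle\rho\Delta^r\rangle^{1/r}$. This proves the lemma for $p<q$. $\square$

### 6.4 Proof of Lemma 3

In this proof, constants may depend on the profile. Replace $b_i$ by the larger profile $\max(2^{-i/4},\sup_l2^{-|i-l|/4}b_l)$. We may then assume that $b_i\ge2^{-i/4}$ and that consecutive terms differ by a factor of at most $2^{1/4}$.

*Step 1: construction.* Put $k(i)=i-\lfloor\log_2\mu(b_i)\rfloor$. By (4), $k(i)=k(i')$ implies $|i-i'|\le1$. For $k$ in the range of $k(\cdot)$, let $v_k=\min\{b_i:k(i)=k\}$. Then $b_i/2\le v_{k(i)}\le b_i$. Choose $0<\delta\le1/256$ with $9\delta\sum_kv_k\le1/8$, and define an amplitude $\tau_k$ and a block size $\sigma_k$ as follows.

- If $p<q$, let $\tau_k=\sqrt{\delta v_k}$ and $\sigma_k=2$.
- If $p>q$, let $\tau_k=\sqrt\delta$, and let $\sigma_k$ be the power of $2$ in $[e/v_k,2e/v_k)$.

When $\sigma_k\le2^k$, divide $\mathcal D_k$ into fixed blocks of $\sigma_k$ boxes. Independently in each block of each level, select one box uniformly and give it the split $\tau_k$. All other splits are zero.

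Generate the binary digits of a point successively according to these splits, and let $P_0$ be its law. Each digit takes each value with conditional probability at most $3/4$. Hence box boundaries are null, $P_0$ has the prescribed splits, and for every $R\in\mathcal D_l$ and integer $h\ge1$,

$$P_0^R\big(x:\operatorname{dist}(x,\partial R)<2^{-h-1}\ell_l\big)\le2d(3/4)^h.\tag{15}$$

Fix a large $n$, and let $i=\lfloor\log_2n\rfloor$, $k=k(i)$, $\tau=\tau_k$ and $\sigma=\sigma_k$. Then $\mu(b_i)/2\le m\le2\mu(b_i)$. Consequently,

$$\ell_k\asymp n^{-1/d}\mu(b_i)^{1/d},\qquad 2m\tau^2\le\tfrac1{32}\log\sigma,\qquad M/\sigma\gtrsim\sqrt n.\tag{16}$$

Let $\mathcal G_n$ be generated by the sample and the selections at all levels other than $k$. Let $P_0'$ be a conditionally independent copy of $P_0$ given $\mathcal G_n$. We condition on those other levels throughout.

*Step 2: the copies disagree in many blocks.* Call $Q\in\mathcal D_k$ *good* if $\rho_Q\in[1/2,3/2]$. This depends only on coarser levels. At each perturbed level, $\langle s^2\rangle_l\le\delta v_l$. By Lemma 5(b), at least $7/8$ of the boxes are good. So at least half of the blocks contain $g\ge3\sigma/4$ good boxes, and then $g\ge2$.

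Use a $\mathrm{Poisson}(n)$ sample size. The pairs $(Z,Z')$ of boxes selected by the two copies are then independent across blocks. Let $\mathbb E_0$ refer to the model whose level-$k$ splits all vanish. Relative to it, selecting $Q$ has likelihood ratio

$$\mathcal L_Q=(1+\tau)^{N(Q_+)}(1-\tau)^{N(Q_-)}.$$

Consider a block with $g\ge3\sigma/4$ good boxes. For each good $Q$ in it, (16) gives

$$\mathbb E_0(\mathcal L_Q-1)^2=e^{u_Q\tau^2}-1\le\sigma^{1/32}-1\le\sigma/32\le g/16.$$

With sums and maxima restricted to this block, it follows that

$$\mathbb P(Z=Z',\ Z\text{ good})=\frac1\sigma\mathbb E_0\frac{\sum_{Q\text{ good}}\mathcal L_Q^2}{\sum_Q\mathcal L_Q}\le\frac1\sigma\mathbb E_0\max_{Q\text{ good}}\mathcal L_Q\le\frac{1+g/4}\sigma\le\frac{3g}{4\sigma}.$$

Since $Z$ is good with probability $g/\sigma$, we get $\mathbb P(Z\ne Z',\ Z\text{ good})\ge3/16$.

Now apply Hoeffding's inequality, (16) and Lemma 6(c). Under sample size $n$, outside an event of probability at most $\exp(-n^{1/3})$, at least $M/(32\sigma)$ good boxes have split $s_Q=\tau$ under $P_0$ and split $s_Q'=0$ under $P_0'$.

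*Step 3: disagreement forces transport.* Suppose $p<q$. The two measures differ only at level $k$, so

$$P_0-P_0'=\sum_{Q\in\mathcal D_k}\tfrac12P_0(Q)(s_Q-s_Q')\big(P_0^{Q_+}-P_0^{Q_-}\big).$$

Define $\phi(x)=\pm\operatorname{sgn}(s_Q-s_Q')\operatorname{dist}(x,\partial Q_\pm)$ on $Q_\pm$. This function is $1$-Lipschitz. By (15) and (16),

$$W_p(P_0,P_0')\ge\int\phi\,d(P_0-P_0')\gtrsim\ell_k\sum_QP_0(Q)|s_Q-s_Q'|\gtrsim\ell_k\tau\asymp\epsilon_n(b).$$

Suppose $p>q$. For each box found in Step 2, any coupling moves $P_0$-mass at least $\tau P_0(Q)/2$ out of $Q_+$. Here $\tau$ is constant, so (15) shows that mass at least $\tau P_0(Q)/4$ travels a distance $\gtrsim\ell_k$. Summing over these disjoint boxes gives $W_p^p(P_0,P_0')\gtrsim\ell_k^p/\sigma\asymp\epsilon_n(b)^p$. $\square$

## 7 Conclusions

The rate $n^{-1/\max(d,2p)}$ can be beaten at every distribution if and only if $d>2p$. One prior does so for all such $p$ at once, and it remains minimax-conscious with no logarithmic loss. The size of the gain is governed by a summability condition whose form changes at the Sobolev exponent $2d/(d-2)$.

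At that single value of $p$, our bounds determine the exponent of $\psi$ but not its logarithmic factor. We have not optimized the constant $K$ or addressed computation of the posterior.

## 8 Appendix

### 8.1 Proof of Proposition 1

Let $P_\theta=(1-\theta)\delta_0+\theta\delta_{e_1}$, so that $W_p(P_\theta,P_{\theta'})=|\theta-\theta'|^{1/p}$. Fix $\delta>0$. For any $P$, the set of $\theta$ with $W_p(P,P_\theta)\le\delta n^{-1/(2p)}$ has length at most $(2\delta)^pn^{-1/2}$. Given the number $x$ of observations equal to $e_1$, the law of a draw from $\tilde\Pi_n$ does not depend on $\theta$. Therefore

$$\int_0^1\mathbb E_{P_\theta}\tilde\Pi_n\big(W_p(P,P_\theta)\le\delta n^{-1/(2p)}\big)\,d\theta\le\frac{(2\delta)^p}{\sqrt n}\sum_{x=0}^n\max_\theta\binom nx\theta^x(1-\theta)^{n-x}.$$

By Stirling's formula, the sum is $\lesssim2+\sum_{0<x<n}\sqrt{n/(x(n-x))}\lesssim\sqrt n$. So the integral is $\lesssim\delta^p$. If the procedure beat $n^{-1/(2p)}$ everywhere, the integrand would tend to $1$ for every $\theta$. For small $\delta$, this contradicts dominated convergence. $\square$
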